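\documentclass[reqno]{amsart}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\VSMC}{\texttt{VSMC}}
\newcommand{\OVSMC}{\texttt{OVSMC}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title[A sharp threshold for the particle chain of online variational SMC]
{A Sharp Relative-Entropy Threshold for Ergodicity of the Particle Chain in Online Variational SMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

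\begin{document}

\begin{abstract}
The convergence theory of online variational sequential Monte Carlo requires the chain of data and particles to have a stationary law when the parameters are frozen. This has been proved under strong mixing. We determine how far strong mixing can be relaxed to a geometric drift condition with rate $\lambda$. We assume that the data come from a geometrically ergodic state-space model, that all emission densities lie in a class whose likelihood ratios have an envelope with a fractional moment, and that the proposals stay within a constant factor of the transition kernel. Let $D_*$ be the supremum of the relative entropy rates of the data with respect to i.i.d.\ sequences from the class. If $\lambda e^{D_*}<1$, the chain is geometrically ergodic for all large particle numbers. If $\lambda e^{D_*}>1$, we construct a model with rate $\lambda$ in which, for all large particle numbers, the whole cloud escapes to infinity almost surely, however the proposal is learned. Over correctly specified models the critical constant is the Kullback--Leibler diameter $D$ of the class. As $\lambda$ crosses $e^{-D}$, the worst-case gap per observation of the evidence lower bound, in the limit of many particles, jumps from $0$ to $D$.
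\end{abstract}

\maketitle

\section{Introduction}

Learning in a \emph{state-space model} (SSM) is often carried out with a particle filter in the inner loop. \emph{Variational sequential Monte Carlo} ({\VSMC}) \citep{maddison,le,naesseth} trains the model and the particle proposal on the expected logarithm of the particle likelihood estimator, which is an \emph{evidence lower bound} (ELBO). \citet{mo} turned this into a streaming method, \emph{online} {\VSMC} ({\OVSMC}). Their analysis starts from the fact that, for frozen parameters, the data and the $N$ particles form an ergodic Markov chain (their Proposition~4.3). The mean field in their convergence theorem is an integral against the stationary law of this chain, so the theorem cannot be stated without that law.

Their proof bounds the state transition density from above and below, which in practice requires a compact state space. The usual substitute is a drift condition $MV\le\lambda V+b$ on the transition kernel $M$, with $\lambda<1$. One might expect this to be enough. A single bootstrap particle simply follows $M$, and the exact filter of a correctly specified model averages to the law of the signal.

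We show that the answer depends on $\lambda$, and we find the critical value for each data source. Let the data come from a geometrically ergodic SSM, and let the emission densities of the source and of the model belong to a class $\G$ whose likelihood ratios have an envelope with a fractional moment. Put
\begin{equation}\label{eq:Dstar}
D_*=\sup_{g\in\G}\ \lim_{n\to\infty}\frac1n\,\KL{\mathrm{Law}(Y_{1:n})}{g^{\otimes n}},
\end{equation}
with the data in their stationary regime. We consider filters that resample multinomially at every step and whose proposals are within a constant factor of $M$. The model is held fixed, but the proposal may be learned online by any rule.

If $\lambda e^{D_*}<1$, then for all large $N$ the cloud satisfies a moment bound that is uniform in time and in $N$. With a frozen proposal the chain is geometrically ergodic, and under correct specification the ELBO gap per observation vanishes as $N\to\infty$ (Theorem~\ref{thm:below}). If $\lambda e^{D_*}>1$, there is a model with rate $\lambda$ in which, for all large $N$, the particles go to infinity at linear speed, and no stationary law exists. This also happens when the model is run on its own data (Theorem~\ref{thm:above}). Corollary~\ref{cor:worst} gives the resulting worst case over correctly specified models.

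The constant $D_*$ measures how fast selection can work against the drift. The particles with large values of $V$ cannot predict the data better than the true law does. Over a long block, a large cloud predicts like a mixture of product densities, and by convexity it does essentially no worse than the worst constant guess $g$. Hence selection raises the average of $V$ by at most $D_*$ nats per step, while mutation lowers it by $\log(1/\lambda)$. Our construction approaches both prediction limits at once.

Time-uniform analysis of particle filters began with \citet{dmg}, under strong mixing, and the sequel to {\OVSMC} by \citet{mmo} keeps that assumption. On noncompact spaces, \citet{whiteley} and \citet{dmo} control the asymptotic variance, where $N$ tends to infinity before time does. \citet{ks} prove ergodicity of optimal particle filters in a conditionally Gaussian setting. \citet{cdm} obtain time-uniform bounds for Feynman--Kac models with confining potentials, and show divergence for every $N$ when the mutation kernel is unstable. The preprint \citet{lyap} develops this Lyapunov approach and has a further escape example with the same mechanism. In our examples the mutation kernel is geometrically ergodic and the escape is caused by selection.

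The closest work is that of \citet{vh}. He proves time-average consistency of the bootstrap filter provided that its particles are tight, and leaves tightness under minimal assumptions open (his Remark~4.1). His Section~4.1 proposes a sufficient condition: geometric ergodicity at an arbitrary rate, together with a two-sided envelope for the likelihood (Assumption~5 of the arXiv version). With binary observations, our Proposition~\ref{prop:walk} meets this condition and is not tight, so a restriction on the rate has to be added. Our theorems identify that restriction. His theorem deriving consistency from tightness is not affected.

Section~\ref{sec:background} fixes the framework and Section~\ref{sec:ladder} describes the construction. The results are stated in Section~\ref{sec:results} and illustrated in Section~\ref{sec:examples}. All proofs are in Appendix~\ref{app}.

\section{Background}\label{sec:background}

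All spaces are standard Borel, and $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. For $\lambda\in(0,1)$, we call a Markov kernel $P$ \emph{$\lambda$-stable} if $PV\le\lambda V+b$ for some constant $b$ and some finite measurable $V\ge1$ whose sublevel sets are small. The last condition means that for every $v$ there are $m\ge1$, $\epsilon>0$ and a probability $\nu$ with $P^m(x,\cdot)\ge\epsilon\nu$ whenever $V(x)\le v$. A bound of this form then holds for every larger $m$. A kernel is \emph{stable} if it is $\lambda$-stable for some $\lambda$. By Harris' theorem \citep[applied to a power of $P$]{hm}, a stable kernel has a unique invariant probability $\mu$, and for some $C<\infty$ and $r<1$,
\begin{equation}\label{eq:harris}
\|P^t(x,\cdot)-\mu\|\le Cr^tV(x).
\end{equation}

The data are produced by an SSM that we call the \emph{source}. Its state process $(X_t)_{t\ge0}$ has a stable kernel $\bar M$ on a space $\bar{\mathsf X}$, with drift data $(\bar V,\bar\lambda,\bar b)$ and invariant law $\mu$. Given the states, the observations $Y_t$, $t\ge1$, are independent with densities $\bar g(X_t,\cdot)$. We write $\bar p^{\,n}_\nu$ for the density of $Y_{1:n}$ when $X_0\sim\nu$, and $\bar p^{\,n}_x$ when $X_0=x$.

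The filter uses a \emph{model} $(M,g)$ on a space $\mathsf X$, with drift data $(V,\lambda,b)$. The initial laws of the source and the model are assumed to integrate $\bar V$ and $V$, respectively. The model is \emph{correctly specified} if it equals the source, initial law included.

\subsection{Particle Filters with Learned Proposals}

The particles $\xi_0^{1:N}$ are drawn independently from the initial law of the model. Step $t\ge1$ has three parts.
\begin{enumerate}
\item Choose a Markov kernel $R_t$ as a function of $Y_{1:t}$ and of the random numbers drawn so far. Extra random numbers may be drawn for this purpose.
\item Draw $\hat\xi_t^i\sim R_t(\xi_{t-1}^i,\cdot)$ independently, and set $\omega_t^i=g(\hat\xi_t^i,Y_t)\,\frac{dM}{dR_t}(\xi_{t-1}^i,\hat\xi_t^i)$.
\item Draw $\xi_t^1,\dots,\xi_t^N$ independently among the $\hat\xi_t^i$, with probabilities proportional to $\omega_t^i$.
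\end{enumerate}
The random numbers are independent of the data. We write $\phi_t=N^{-1}\sum_i\delta_{\xi_t^i}$. For $\kappa\ge1$, the proposals are \emph{$\kappa$-admissible} if always
\[
\kappa^{-1}M(x,\cdot)\le R_t(x,\cdot)\le\kappa M(x,\cdot).
\]
The case $\kappa=1$ is the bootstrap filter. The proposal updates of {\OVSMC}, with their auxiliary particles, are an instance of part~(1).

The proposal is \emph{frozen} if $R_t(x,\cdot)=R((x,Y_t),\cdot)$ for a fixed kernel $R$. In that case
\[
S_t=(X_t,\xi_t^{1:N})
\]
is a Markov chain, the \emph{particle chain}. \citet{mo} use the chain $Z_{t+1}=(X_{t+1},Y_{t+1},\xi_t^{1:N},\varepsilon_{t+1}^{1:N})$, whose last component is fresh noise. One fixed kernel takes $S_t$ to $Z_{t+1}$, and another takes $Z_{t+1}$ to $S_{t+1}$. The stationary laws of the two chains are therefore in one-to-one correspondence, and convergence in total variation passes from either chain to the other.

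\subsection{The Variational Gap}

The estimator $\hat p_T=\prod_{t=1}^T(N^{-1}\sum_i\omega_t^i)$ is unbiased for the model likelihood $p(Y_{1:T})$. We measure the long-run looseness of the ELBO by
\[
\underline\Delta_N=\liminf_{T\to\infty}\frac1T\,\E\log\frac{p(Y_{1:T})}{\hat p_T},
\qquad
\overline\Delta_N=\limsup_{T\to\infty}\frac1T\,\E\log\frac{p(Y_{1:T})}{\hat p_T}.
\]
Both quantities are nonnegative by Jensen's inequality.

\section{The Ladder Model}\label{sec:ladder}

Given a source, fix an emission density $g_-$, integers $n,J\ge1$ and numbers $\gamma,s\in(0,1)$. A state of the \emph{ladder model} consists of a position and an inner state $x\in\bar{\mathsf X}$. The position is either the origin $o$, which has level $0$, or a triple $(k,\sigma,j)$ with level $k\ge1$, sign $\sigma\in\{+,-\}$ and clock $j\in\{1,\dots,n\}$. It moves as follows.
\begin{itemize}
\item From $o$, go to $(1,+,1)$ with probability $s$, and otherwise stay.
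\item From $(k,\sigma,j)$ with $j<n$, go to $(k,\sigma,j+1)$.
\item From $(k,\sigma,n)$, go to $(k+1,+,1)$ with probability $\gamma$. Otherwise go to $(k-J,-,1)$ if $k>J$, and to $o$ if $k\le J$.
\end{itemize}
The inner state is redrawn from $\mu$ whenever the new position has clock $1$. At all other times it moves according to $\bar M$. States with sign $-$ have emission density $g_-$, and all others have emission density $\bar g(x,\cdot)$.

Thus the model imitates the source while it sits at the origin. Elsewhere it moves in blocks of length $n$. A climbing block has prior probability $\gamma$ and emits according to $\bar p^{\,n}_\mu$, whereas a descending block emits according to $g_-^{\otimes n}$. For small $\gamma$ the prior pulls the state down, but typical data favour the particles that climb.

\begin{lemma}\label{lem:ladder}
Suppose that $\gamma a+(1-\gamma)a^{-J}\le\lambda^n$ for some $a>1$ and $\lambda\in(0,1)$. Then the ladder model is $\lambda$-stable, and $MV\le\lambda V$ at all levels above $J$. As $s\to0$, the stationary probability of the origin tends to one, and the stationary law of any fixed number of consecutive observations tends to that of the source in total variation.
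\end{lemma}

For a filter running on a ladder model, $\ell_t$ denotes the lowest level among $\xi_t^{1:N}$.

\section{Theoretical Results}\label{sec:results}

\begin{assumption}\label{as:source}
The source is stable, and all emission densities of the source and of the model belong to a class $\G$ of positive probability densities.
\end{assumption}

\begin{assumption}\label{as:env}
There are a finite measurable function $K\ge1$ and a number $\beta\in(0,1]$ such that $g\le Kg'$ for all $g,g'\in\G$, and $\sup_{g\in\G}\int K^\beta g<\infty$.
\end{assumption}

Under the strong mixing assumption of \citet{mo}, the emission densities of the model have a constant envelope $K$ and the proposals are admissible. The model is then $\lambda$-stable for every $\lambda>0$, with $V\equiv1$. We ask how large $\lambda$ may be.

Let $I_n=\KL{\bar p^{\,n}_\mu}{(\bar p^{\,1}_\mu)^{\otimes n}}$. This sequence is superadditive, so $I_n/n$ converges to $I=\sup_nI_n/n$. Moreover,
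\begin{equation}\label{eq:split}
\KL{\bar p^{\,n}_\mu}{g_1\otimes\dots\otimes g_n}=I_n+\sum_{k=1}^n\KL{\bar p^{\,1}_\mu}{g_k}.
\end{equation}
Hence the limits in \eqref{eq:Dstar} exist, and
\[
D_*=I+\sup_{g\in\G}\KL{\bar p^{\,1}_\mu}{g}.
\]
By convexity, $D_*$ is at most the diameter $D=\sup_{g,g'\in\G}\KL{g}{g'}$, which is finite under Assumption~\ref{as:env}.

\begin{theorem}\label{thm:below}
Let Assumptions~\ref{as:source}--\ref{as:env} hold, let the model be $\lambda$-stable with $\lambda e^{D_*}<1$, and let $\kappa\ge1$. There are $N_0$, $\alpha\in(0,1)$ and $C<\infty$ such that the following holds for all $N\ge N_0$ and all $\kappa$-admissible proposals.
\begin{enumerate}[label=(\roman*)]
\item $\sup_t\E[(\phi_tV)^\alpha]\le C$. In particular, $\E\,\phi_t(V>v)\le Cv^{-\alpha}$ for all $t$ and $v>0$.
\item If the proposal is frozen, the particle chain has a unique stationary law and is geometrically ergodic.
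\item If the model is correctly specified, then $\overline\Delta_N\to0$ as $N\to\infty$, uniformly over the proposals.
\end{enumerate}
\end{theorem}

The next theorem shows that $D_*$ cannot be replaced by a smaller constant, for any source and any class $\G$ satisfying the assumptions.

\begin{theorem}\label{thm:above}
Let the source and $\G$ satisfy Assumptions~\ref{as:source}--\ref{as:env}, and let $\lambda\in(0,1)$ satisfy $\lambda e^{D_*}>1$. There is a $\lambda$-stable ladder model, with emission densities in $\G$, for which every $\kappa\ge1$ admits an $N_0$ with the following property. Let $N\ge N_0$, let the proposals be $\kappa$-admissible, and let the data come either from the source or from the model itself.
\begin{enumerate}[label=(\roman*)]
\item From every initial state of the data and the particles, $\liminf_t\ell_t/t>0$ almost surely.
\item If the proposal is frozen, the particle chain has no stationary law.
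\item In the correctly specified case, $\underline\Delta_N\ge\log(1/\lambda)$.
\end{enumerate}
\end{theorem}

Taking the worst case over sources gives a statement that involves only $\lambda$ and $\G$.

\begin{corollary}\label{cor:worst}
Let $\G$ satisfy Assumption~\ref{as:env} with $D>0$. For $\lambda\in(0,1)$, let $\mathcal M_\lambda$ be the class of correctly specified $\lambda$-stable models with emission densities in $\G$.
\begin{enumerate}[label=(\roman*)]
\item The bootstrap particle chain is geometrically ergodic for every model in $\mathcal M_\lambda$ and every $N\ge1$ if and only if $\lambda e^D\le1$.
\item Fix $\kappa$, and choose $\kappa$-admissible proposals in any way for each model and each $N$. Then
\[
\sup_{\mathcal M_\lambda}\ \limsup_{N\to\infty}\overline\Delta_N=
\begin{cases}0,&\lambda e^D<1,\\ D,&\lambda e^D>1.\end{cases}
\]
\end{enumerate}
\end{corollary}

\section{Examples}\label{sec:examples}

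\subsection{A Random Walk with Noisy Directions}
Take a one-point inner space with emission density $g_+$, and let $n=J=1$ and $\gamma<1/2$. The ladder model is then a random walk on the nonnegative integers with downward drift and a sticky origin. The observations report, with noise, whether the last step was a descent to a positive level. Two particles are already enough for escape.

\begin{proposition}\label{prop:walk}
Let $g_+$ and $g_-$ define distinct laws and satisfy Assumption~\ref{as:env}. For suitable $\gamma<1/2$ and $s>0$ this model is stable, and its correctly specified bootstrap filter satisfies $\liminf_t\ell_t/t>0$ almost surely, for every $N\ge2$ and every initial state.
\end{proposition}

\subsection{Binary Observations}
Let $\G$ consist of the two Bernoulli laws with parameters $(1\pm\delta)/2$, where $0<\delta<1$. Then $D=\delta\log\frac{1+\delta}{1-\delta}$, which is close to $2\delta^2$ for small $\delta$. Bounding selection by the largest ratio of weights would instead require $\log(1/\lambda)>\log\frac{1+\delta}{1-\delta}$, which is close to $2\delta$.

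Let the source be the symmetric two-state chain with flip probability $\epsilon$, one state for each emission law. Its observations are marginally uniform, so $D_*=I-\frac12\log(1-\delta^2)$. Here $I=0$ if $\epsilon=1/2$. In general $I\ge\log2-\mathrm{h}(\frac{1+\delta}2)-\mathrm{h}(\epsilon)$, with $\mathrm h$ the binary entropy, and this is positive for small $\epsilon$. Sources with the same marginal law can therefore have different thresholds.

\subsection{Gaussian and Volatility Observations}
The class $\{N(m,\sigma^2):|m|\le H\}$ satisfies Assumption~\ref{as:env}, with $D=2H^2/\sigma^2$. So does the class $\{N(0,v):v_0\le v\le Rv_0\}$, with $D=(R-1-\log R)/2$. Both diameters are unbounded as the range grows. With unrestricted means or variances, therefore, no drift rate $\lambda>0$ by itself guarantees a stationary law. This concerns the class of all dynamics with a given rate. It does not assert instability of the particular autoregressive models in the experiments of \citet{mo}.

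\section{Conclusions}

For admissible proposals and large $N$, the ergodicity on which the analysis of {\OVSMC} rests extends from strong mixing to every drift rate below $e^{-D_*}$, and to no rate above it. Above the threshold, neither more particles nor a better admissible proposal repairs the ladder model. We have settled the critical rate only for the worst-case ergodicity of the bootstrap filter. We have not estimated the time until escape, and we have not treated proposals with unbounded $dM/dR_t$. Below the threshold, convergence of the parameter iterates would also need regularity of the stationary law in the parameter, which we have not studied.

\appendix

\section{Proofs}\label{app}

The appendix has four parts.
\begin{itemize}
\item Section~\ref{app:prel} collects notation and elementary bounds.
\item Section~\ref{app:inter} states two block estimates, proves a minorization for the particle chain, and proves a criterion for almost sure escape.
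\item Section~\ref{app:main} proves the results of Sections~\ref{sec:results} and~\ref{sec:examples}.
\item Section~\ref{app:aux} proves the block estimates and Lemma~\ref{lem:ladder}.
\end{itemize}

\subsection{Preliminaries}\label{app:prel}

Let $\mathcal A_t$ be generated by the random numbers that the algorithm uses up to the end of step $t$. We use three filtrations:
\[
\mathcal I_t=\mathcal A_t\vee\sigma(Y_{1:t}),\qquad
\Hh_t=\mathcal I_t\vee\sigma(X_{0:t}),\qquad
\F_t=\mathcal A_t\vee\sigma(X_{0:\infty},Y_{1:\infty}).
\]
Given $\Hh_t$, the block $Y_{t+1:t+n}$ has density $\bar p^{\,n}_{X_t}$. Conditioning on $\F_t$ fixes the entire data sequence. Set $Q_tf(x)=\int M(x,dx')g(x',Y_t)f(x')$ and $Q_{t,n}=Q_{t+1}\cdots Q_{t+n}$.

Let $\mathcal P_n$ be the set of mixtures of products $g_1\otimes\dots\otimes g_n$ with all $g_k\in\G$. Let $B=\sup_{g\in\G}\int g\log K$, which is finite. For $q,q'\in\mathcal P_n$,
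\begin{equation}\label{eq:crude}
q(y_{1:n})\le q'(y_{1:n})\prod_{k=1}^nK(y_k),\qquad \KL{q}{q'}\le nB.
\end{equation}
Define
\[
\Lambda(y_{1:n})=\prod_{k=1}^n\kappa K(y_k),\qquad
\eta_{n,N}=\sup_{q\in\mathcal P_n}\int q\log(1+n\Lambda^6/N).
\]
The integral $\int q\Lambda^\beta$ is bounded over $\mathcal P_n$. Since $\log(1+x)\le x^c/c$ for $c\in(0,1]$, taking $c=\beta/6$ shows that $\eta_{n,N}\to0$ as $N\to\infty$, for each $n$.

Finally, suppose that $\E e^{c|U|}\le C$. The inequality $e^x\le1+x+x^2e^{|x|}$ gives
\begin{equation}\label{eq:mgf}
\log\E e^{\alpha U}\le\alpha\,\E U+8C\alpha^2/c^2,\qquad 0<\alpha\le c/2.
\end{equation}

\subsection{Intermediate results}\label{app:inter}

The first estimate compares a block of the algorithm with the exact filter started from the current cloud.

\begin{lemma}\label{lem:block}
Let the proposals be $\kappa$-admissible. Put $W=\hat p_{t+n}/(\hat p_t\,\phi_tQ_{t,n}1)$ and $\Lambda=\Lambda(Y_{t+1:t+n})$. Then $\E[W^{-1}\mid\F_t]\le1+n\Lambda^6/N$. Moreover, for $f\ge0$ and $0<\alpha\le1/2$,
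\[
\E[(\phi_{t+n}f)^\alpha\mid\F_t]\le
\left\{\frac{\phi_tQ_{t,n}f}{\phi_tQ_{t,n}1}\left(1+\frac{n\Lambda^6}{N}\right)\right\}^\alpha .
\]
\end{lemma}

The second limits how badly a mixture can predict the source. Let $\psi_n(x)=\min\{n,\log\bar V(x)\}$.

\begin{lemma}\label{lem:entropy}
There is $C_0\ge1$ such that for all $n\ge1$, $x\in\bar{\mathsf X}$ and $q\in\mathcal P_n$,
\[
\KL{\bar p^{\,n}_x}{q}\le nD_*+C_0\{1+\log n+\psi_n(x)\}.
\]
\end{lemma}

\begin{lemma}\label{lem:small}
Let $P$ be the kernel of the particle chain for a stable model and a frozen admissible proposal. Every set of the form $\{\bar V(x)\le v,\ N^{-1}\sum_iV(\xi^i)\le v\}$ is small for every power of $P$.
\end{lemma}

\begin{proof}
Choose $K_0$ such that $\{K\le K_0\}$ has probability at least $1/2$ under every $g\in\G$. For an observation in this set, every normalized weight is at least $1/(\kappa^2K_0N)$. By considering the event that resampling leaves each particle in place, we get
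\[
P\ge\tfrac12(\kappa^3K_0N)^{-N}\,\bar M\otimes M^{\otimes N}.
\]
On the given set $V(\xi^i)\le Nv$ for every $i$. It remains to iterate the bound $m$ times and use the minorizations of $\bar M^m$ and $M^m$, which hold for all large $m$.
\end{proof}

In a ladder model, call the cloud \emph{aligned} at time $t$ if every particle has clock $n$ and $\ell_t>J$. In that case no particle visits the origin during the next $n$ steps, and all clocks equal $n$ again at time $t+n$.

\begin{proposition}\label{prop:escape}
Run a ladder model with $\kappa$-admissible proposals on data from any stable SSM. Let $\alpha\in(0,1]$ and $\zeta\in(0,1)$, and let $f$ equal $\zeta^k$ at level $k$. Let $\rho$ be a positive function such that $\log\rho(Y_{1:n})$ is integrable, with negative mean, under the stationary law of the data. Suppose that
\begin{equation}\label{eq:contract}
\E[(\phi_{t+n}f)^\alpha\mid\F_t]\le\{\rho(Y_{t+1:t+n})\,\phi_tf\}^\alpha
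\end{equation}
whenever the cloud is aligned at time $t$. Then, from every initial state, the event $E=\{\liminf_t\ell_t/t>0\}$ has probability one.
\end{proposition}

\begin{proof}
\emph{Step 1: good times.} Choose $c>0$ such that the stationary mean of $\log\rho$ is less than $-c$. Put
\[
\Pi_{t,j}=\prod_{i=0}^{j-1}\rho(Y_{t+in+1:t+(i+1)n}),\qquad G_t=\sup_{j\ge0}e^{cj}\,\Pi_{t,j}.
\]
By \eqref{eq:harris} the stationary data are mixing, so every power of the shift is ergodic. The ergodic theorem gives $G_t<\infty$ almost surely. Fix $\Gamma\ge1$ such that $\max_{t\le u<t+n}G_u\le\Gamma$ has positive stationary probability, and call $t$ \emph{good} if this inequality holds. In the stationary regime there are almost surely infinitely many good times. This event is shift invariant, so by \eqref{eq:harris} it has probability one from every initial state. The set of good times is $\F_0$-measurable.

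\emph{Step 2: alignment.} Choose an integer $k_0>J$ with $2^{1/\alpha}N\Gamma\zeta^{k_0}<\zeta^J$, and put $m=k_0n+1$. Let $t\ge m$ be good, and condition on $\F_{t-m}$. Whatever the weights, the next resampling selects the same index $N$ times with probability at least $N^{1-N}$.

Call a move \emph{forward} if it advances the clock within a block or raises the level. From every position there is exactly one forward move, and an admissible proposal makes it with probability at least $\min(\gamma,s)/\kappa$. As long as all particles move forward they keep a common position. After $k_0n$ such moves the level is at least $k_0$, and after fewer than $n$ further moves the clock equals $n$. Hence, with conditional probability at least
\[
c_0=N^{1-N}\{\min(\gamma,s)/\kappa\}^{N(m+n)},
\]
there is a time $\tau\in[t,t+n)$ at which the cloud is aligned and $\ell_\tau\ge k_0$. Let $\tau$ be the first such time. Since $t$ is good, $G_\tau\le\Gamma$.

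\emph{Step 3: escape.} Let $\sigma$ be the first $j$ for which the cloud is not aligned at time $\tau+jn$. By \eqref{eq:contract}, the process $(\phi_{\tau+jn}f/\Pi_{\tau,j})^\alpha$, stopped at $\sigma$, is a nonnegative supermartingale. Its initial value is at most $\zeta^{\alpha k_0}$. By the maximal inequality, with conditional probability at least $1/2$ it never exceeds $2\zeta^{\alpha k_0}$. On this event, for every finite $j\le\sigma$,
\[
\zeta^{\ell_{\tau+jn}}\le N\phi_{\tau+jn}f\le2^{1/\alpha}N\Gamma\zeta^{k_0}e^{-cj}<\zeta^Je^{-cj}.
\]
If $\sigma$ were finite, then at time $\tau+\sigma n$ all clocks would equal $n$ and all levels would exceed $J$, a contradiction. So $\sigma=\infty$, and $\ell_{\tau+jn}$ grows at least linearly in $j$. Within a block the lowest level falls by at most $J$, so $E$ occurs.

We have shown that $\Prob(E\mid\F_{t-m})\ge c_0/2$ at every good time $t\ge m$. By L\'evy's zero--one law these conditional probabilities converge almost surely to the indicator of $E$. Hence $\Prob(E)=1$.
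\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:below}]
Put $b_1=b/(1-\lambda)$, $\bar b_1=\bar b/(1-\bar\lambda)$ and $c=\min\{1,\log(1/\bar\lambda)\}$. Iterating the two drift conditions gives
\begin{equation}\label{eq:drifts}
M^nV\le\lambda^nV+b_1,\qquad \bar M^n\bar V\le(1+\bar b_1)\,\bar Ve^{-c\psi_n}.
\end{equation}
Let $A=\{C_0+\log(1/\lambda)\}/c\ge1$ and $C_1=(1+\bar b_1)^Ae^{C_0+2}$. Since $\lambda e^{D_*}<1$, we can fix $n$ with
\begin{equation}\label{eq:choice}
C_1(1+b_1)\,n^{C_0}(\lambda e^{D_*})^n\le\tfrac12 .
\end{equation}
Then fix $N_0$ with $\eta_{n,N_0}\le1$. We prove an $n$-step drift inequality for
\[
\V_t=\{\bar V(X_t)^A\,\phi_tV\}^\alpha,
\]
where $\alpha$ is chosen below.

Condition on $\Hh_t$. As functions of the next $n$ observations,
\[
q_0=\phi_tQ_{t,n}1\qquad\text{and}\qquad q_V=\phi_tQ_{t,n}V/\phi_tM^nV
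\]
belong to $\mathcal P_n$. Let $U=\log(q_V/q_0)+\log(1+n\Lambda^6/N)$. By Lemma~\ref{lem:entropy},
\begin{align*}
\E[U\mid\Hh_t]&\le\KL{\bar p^{\,n}_{X_t}}{q_0}-\KL{\bar p^{\,n}_{X_t}}{q_V}+1\\
&\le nD_*+C_0\{1+\log n+\psi_n(X_t)\}+1 .
\end{align*}
By \eqref{eq:crude}, $|U|\le\log(2n\Lambda^7)$. So $|U|$ has a conditional exponential moment of order $\beta/7$, bounded by a constant that does not depend on $N$, $t$ or the state. By \eqref{eq:mgf}, there is $\alpha\in(0,1/(2A)]$, also independent of these, such that
\[
\E[e^{2\alpha U}\mid\Hh_t]^{1/2}\le\exp\{\alpha(\E[U\mid\Hh_t]+1)\}.
\]
The state $X_{t+n}$ is $\F_t$-measurable. We apply Lemma~\ref{lem:block}, then the Cauchy--Schwarz and Jensen inequalities, and then \eqref{eq:drifts}:
\begin{align}
\E[\V_{t+n}\mid\Hh_t]
&\le(\phi_tM^nV)^\alpha\,\E[\bar V(X_{t+n})^{A\alpha}e^{\alpha U}\mid\Hh_t]\notag\\
&\le\bigl\{\phi_tM^nV\cdot(\bar M^n\bar V(X_t))^A\cdot e^{\E[U\mid\Hh_t]+1}\bigr\}^\alpha\notag\\
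&\le\V_t\,\Bigl\{C_1n^{C_0}e^{nD_*}\Bigl(\lambda^n+\frac{b_1}{\phi_tV}\Bigr)\lambda^{\psi_n(X_t)}\Bigr\}^\alpha.\label{eq:key}
\end{align}
If $\phi_tV\ge\lambda^{-n}$ or $\bar V(X_t)\ge e^n$, the expression in braces in \eqref{eq:key} is at most $1/2$, by \eqref{eq:choice}. In the remaining case the right side of \eqref{eq:key} is bounded by a constant. Therefore
\begin{equation}\label{eq:Vdrift}
\E[\V_{t+n}\mid\Hh_t]\le2^{-\alpha}\V_t+C_2,
\end{equation}
where $C_2$ depends neither on $N\ge N_0$ nor on the proposals.

(i) The expectation $\E\V_0$ is bounded uniformly in $N$. The derivation of \eqref{eq:key} also applies to every block length $j<n$, with the same $\alpha$ and $N_0$, and this bounds $\E\V_j$. Now \eqref{eq:Vdrift} bounds $\sup_t\E\V_t$. The tail estimate follows from $\phi_t(V>v)\le\min\{1,\phi_tV/v\}\le(\phi_tV/v)^\alpha$.

(ii) By \eqref{eq:Vdrift} and Lemma~\ref{lem:small}, $P^n$ is stable. Let $\pi$ be its unique invariant law. Since $\pi P$ is also invariant for $P^n$, we have $\pi P=\pi$. Geometric ergodicity follows from \eqref{eq:harris}, because $P$ does not increase total variation distances.

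(iii) As in \citet{vh}, we combine tightness with a finite-horizon estimate. Take $\bar V=V$, and let $n$ now denote an arbitrary block length. Correct specification gives $\phi_tQ_{t,n}1=\bar p^{\,n}_{\phi_t}(Y_{t+1:t+n})$. By Lemma~\ref{lem:block} and Jensen's inequality, $\E[-\log W]\le\eta_{n,N}$. Together with Gibbs' inequality, applied conditionally on $\Hh_t$, this gives
\begin{equation}\label{eq:gapblock}
\E\log\frac{p(Y_{t+1:t+n}\mid Y_{1:t})}{\hat p_{t+n}/\hat p_t}
\le\E\,\KL{\bar p^{\,n}_{X_t}}{\bar p^{\,n}_{\phi_t}}+\eta_{n,N}.
\end{equation}
Fix $m<n$, and let $\nu=M^m(X_t,\cdot)$ and $\nu'=\phi_tM^m$. In both densities, replace the first $m$ emission factors by a fixed element of $\G$. Each replacement changes the density by a factor of at most $K(y_k)$. Hence
\[
\KL{\bar p^{\,n}_{X_t}}{\bar p^{\,n}_{\phi_t}}
\le2mB+\KL{\bar p^{\,n-m}_{\nu}}{\bar p^{\,n-m}_{\nu'}}
\le2mB+nB\|\nu-\nu'\|.
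\]
For the second inequality, split off the common part of $\nu$ and $\nu'$, and use joint convexity and \eqref{eq:crude}. By \eqref{eq:harris},
\[
\|\nu-\nu'\|\le\min\{1,2Cr^mV(X_t)\phi_tV\}\le(2Cr^m)^\alpha\V_t .
\]
Sum \eqref{eq:gapblock} over consecutive blocks. A last incomplete block contributes a bounded amount. Using the bound on $\E\V_t$, we obtain
\[
\overline\Delta_N\le2mB/n+C_3r^{\alpha m}+\eta_{n,N}/n,
\]
with $C_3$ independent of $m$, $n$, $N$ and the proposals. Let $N\to\infty$, then $n\to\infty$, and then $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:above}]
Choose $g_-\in\G$ whose rate $d=\lim_nn^{-1}\KL{\bar p^{\,n}_\mu}{g_-^{\otimes n}}$ exceeds $\log(1/\lambda)$. Then choose $J$ with $(1+1/J)\log(1/\lambda)<d$. For each $n$, put
\[
\gamma=(\lambda^n/2)^{1+1/J},\qquad a=(2/\lambda^n)^{1/J}.
\]
Then $\gamma a=a^{-J}=\lambda^n/2$, so the ladder model is $\lambda$-stable for every $s$, by Lemma~\ref{lem:ladder}.

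We choose $n$ by the argument of Stein's lemma in hypothesis testing. The posterior probability that a block descends is
\[
u_n=\frac{(1-\gamma)g_-^{\otimes n}}{\gamma\bar p^{\,n}_\mu+(1-\gamma)g_-^{\otimes n}}
\le\frac{g_-^{\otimes n}}{\gamma\bar p^{\,n}_\mu}.
\]
We use the following case of the theorem of \citet{barron}. Let a stationary ergodic process on a standard Borel space have $n$-dimensional densities $L_n$ with respect to an i.i.d.\ law, and a finite relative entropy rate $d$. Then $n^{-1}\log L_n\to d$ almost surely. Since $n^{-1}\log(1/\gamma)\to(1+1/J)\log(1/\lambda)<d$, it follows that $u_n(Y_{1:n})\to0$ almost surely under the stationary source.

Put $\rho_0=(1-u_n)/2+2^Ju_n$, which takes values in $[1/2,2^J]$. By bounded convergence, $\int\bar p^{\,n}_\mu\log\rho_0\to-\log2$. Fix $n$ for which this integral is negative. The function $\rho_0$ does not depend on $s$. By Lemma~\ref{lem:ladder}, we can therefore fix $s$ so small that $\log\rho_0$ also has negative mean under the stationary law of the model's own observations. This determines the model, independently of $\kappa$ and $N$.

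(i) Let $f$ equal $2^{-k}$ at level $k$. At a state with clock $n$ and level above $J$, the inner state is about to be redrawn. At such a state, with the densities evaluated at $Y_{t+1:t+n}$,
\[
Q_{t,n}1=\gamma\bar p^{\,n}_\mu+(1-\gamma)g_-^{\otimes n},\qquad
Q_{t,n}f=\bigl\{\tfrac12\gamma\bar p^{\,n}_\mu+2^J(1-\gamma)g_-^{\otimes n}\bigr\}f .
\]
So $\phi_tQ_{t,n}f/\phi_tQ_{t,n}1=\rho_0\,\phi_tf$ for an aligned cloud. Lemma~\ref{lem:block} gives \eqref{eq:contract} with $\alpha=1/2$ and $\rho=\rho_0(1+n\Lambda^6/N)$. Under either data law, the mean of $\log\rho$ exceeds that of $\log\rho_0$ by at most $\eta_{n,N}$. It is therefore negative for $N\ge N_0(\kappa)$, and Proposition~\ref{prop:escape} applies.

(ii) By (i), a stationary law would give mass $\lim_t\Prob(\ell_t\le k)=0$ to the configurations with lowest level at most $k$, for every $k$. This is impossible.

(iii) Let $A_t=\hat p_t\,\phi_tV/p(Y_{1:t})$. Average first over step $t+1$ of the algorithm, and then over $Y_{t+1}$, whose density given $\mathcal I_t$ is $p(\cdot\mid Y_{1:t})$. This gives
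\[
\E[A_{t+1}\mid\mathcal I_t]=\hat p_t\,\phi_tMV/p(Y_{1:t}).
\]
In particular, $A_t$ is integrable. On the event $\{\ell_t>J\}$ the right side is at most $\lambda A_t$. Hence, for each $t_0$,
\[
\lambda^{-t}A_t\,\mathbf 1\{\ell_u>J\text{ for }t_0\le u<t\},\qquad t\ge t_0,
\]
is a nonnegative supermartingale, and so it is almost surely bounded. By (i), almost surely there is a $t_0$ for which the indicator always equals one. Since $V\ge1$, we conclude that
\[
\liminf_{T\to\infty}\frac1T\log\frac{p(Y_{1:T})}{\hat p_T}\ge\log\frac1\lambda\qquad\text{almost surely.}
\]
The negative part of $\log(p(Y_{1:T})/\hat p_T)$ has expectation at most $\E[\hat p_T/p(Y_{1:T})]=1$. Fatou's lemma, applied to the positive part, completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
An i.i.d.\ source with density $g_+\in\G$ has $D_*=\sup_g\KL{g_+}{g}$, and this can be made arbitrarily close to $D$. So for every rate above $e^{-D}$, Theorem~\ref{thm:above} supplies a correctly specified model with that rate. This proves the ``only if'' part of (i).

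For the converse, condition on $\Hh_t$, on $X_{t+1}$ and on the mutated particles $\hat\xi^i=\hat\xi^i_{t+1}$. In the bootstrap filter, $Y_{t+1}$ then has density $g_0=g(X_{t+1},\cdot)$. Define
\[
q_0=\frac1N\sum_ig(\hat\xi^i,\cdot),\qquad
q_V=\frac{\sum_iV(\hat\xi^i)g(\hat\xi^i,\cdot)}{\sum_iV(\hat\xi^i)},\qquad
U=\log\frac{q_V}{q_0}(Y_{t+1}).
\]
The weighted mean of $V$ equals $e^UN^{-1}\sum_iV(\hat\xi^i)$. The mixture weights of $q_V$ are at most one, so $q_0=N^{-1}q_V+(1-N^{-1})q'$ for some $q'\in\mathcal P_1$. By convexity, the conditional mean of $U$ satisfies
\[
\KL{g_0}{q_0}-\KL{g_0}{q_V}\le(1-N^{-1})D .
\]
Also $|U|\le\log K(Y_{t+1})$. Apply \eqref{eq:mgf} to $U$, and Jensen's inequality to the resampling and mutation steps. For small $\alpha$ this gives
\[
\E[(\phi_{t+1}V)^\alpha\mid\Hh_t]\le e^{\alpha(1-1/N)D+C\alpha^2}\{\lambda^\alpha(\phi_tV)^\alpha+b^\alpha\}.
\]
If $\lambda e^D\le1$, then $\lambda e^{(1-1/N)D}<1$. For small enough $\alpha$, the function $V(X_t)+(\phi_tV)^\alpha$ therefore satisfies a geometric drift condition. By Lemma~\ref{lem:small} the particle chain is stable, which proves (i).

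For (ii), the case $\lambda e^D<1$ follows from $D_*\le D$ and Theorem~\ref{thm:below}(iii). For any correctly specified model, \eqref{eq:gapblock} with $n=1$ and convexity give $\overline\Delta_N\le D+\eta_{1,N}$. So the supremum is at most $D$. If $e^{-D}<\lambda'<\lambda$, then $\mathcal M_{\lambda'}\subset\mathcal M_\lambda$, and Theorem~\ref{thm:above}(iii) shows that the supremum is at least $\log(1/\lambda')$. Let $\lambda'\downarrow e^{-D}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:walk}]
Lemma~\ref{lem:ladder} applies with $a=\sqrt{(1-\gamma)/\gamma}$ and $\lambda=2\sqrt{\gamma(1-\gamma)}$. In an aligned cloud, the proposed steps are i.i.d.\ and do not depend on the levels. Let $F$ be the fraction of upward steps, so that $NF$ is binomial with parameters $N$ and $\gamma$. Given the observation $y$, the upward steps have expected total normalized weight
\[
w(y)=\E\,\frac{Fg_+(y)}{Fg_+(y)+(1-F)g_-(y)}.
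\]
By exchangeability, \eqref{eq:contract} holds with equality for $\alpha=1$ and $\rho=\zeta w+(1-w)/\zeta$.

Let $\delta=\int|g_+-g_-|>0$ and $q=Fg_++(1-F)g_-$. By the Cauchy--Schwarz inequality,
\[
\int\frac{g_+^2}{q}=1+(1-F)^2\int\frac{(g_+-g_-)^2}{q}\ge1+(1-F)^2\delta^2 .
\]
For $N\ge2$ we have $\E[F(1-F)^2]\ge(1-1/N)^2\gamma(1-\gamma)^2\ge\gamma/16$. Hence $\int wg_+\ge\gamma(1+\delta^2/16)$.

Choose $\gamma<1/2$ for which this lower bound exceeds $1/2$. Then choose $s$ so small that its product with the stationary probability of the origin still exceeds $1/2$. For every $N\ge2$, the stationary mean $\bar w$ of $w(Y_1)$ now lies in $(1/2,1)$. With $\zeta=\sqrt{(1-\bar w)/\bar w}$, the stationary mean of $\rho$ is $2\sqrt{\bar w(1-\bar w)}<1$. So the bounded function $\log\rho$ has negative mean, and Proposition~\ref{prop:escape} applies.
\end{proof}

\subsection{Auxiliary results}\label{app:aux}

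\begin{proof}[Proof of Lemma~\ref{lem:block}]
We use the usual martingale decomposition of the likelihood estimator \citep{delmoral}. Fix $g_*\in\G$, and divide $g(\cdot,Y_k)$ by $g_*(Y_k)$ for each $k$. This changes neither the particles nor the quantities in the statement. The weights at time $k$ then lie between $1/(\kappa K(Y_k))$ and $\kappa K(Y_k)$. So $\hat p_{t+n}/\hat p_t$ and $\phi_tQ_{t,n}1$ lie in $[\Lambda^{-1},\Lambda]$, and $W\ge\Lambda^{-2}$.

For $t\le k\le t+n$, let $h_k=Q_{k+1}\cdots Q_{t+n}f$, with $h_{t+n}=f$. For $k>t$, consider the three quantities
\[
\frac{\hat p_{k-1}}{\hat p_t}\,\phi_{k-1}h_{k-1},\qquad
\frac{\hat p_{k-1}}{\hat p_t}\,\frac1N\sum_i\omega_k^ih_k(\hat\xi_k^i),\qquad
\frac{\hat p_k}{\hat p_t}\,\phi_kh_k .
\]
Whatever $R_k$ is, the first is the conditional mean of the second under mutation. The second is the conditional mean of the third under resampling. Together they form a martingale with $2n$ steps. In particular,
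\[
\E[W\phi_{t+n}f\mid\F_t]=\phi_tQ_{t,n}f/\phi_tQ_{t,n}1 .
\]
For $f=1$, each new value of the martingale is an average of $N$ conditionally independent variables in $[0,\Lambda]$. Thus $\hat p_{t+n}/\hat p_t$ has conditional variance at most $n\Lambda^2/N$. It follows that $W$ has conditional mean one and conditional variance at most $n\Lambda^4/N$. The identity $W^{-1}=2-W+(W-1)^2/W$ now gives the first claim. For the second, write $(\phi_{t+n}f)^\alpha=(W\phi_{t+n}f)^\alpha(W^{-1})^\alpha$ and apply H\"older's inequality, using $2\alpha\le1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entropy}]
By convexity we may take $q=g_1\otimes\dots\otimes g_n$. If $\log\bar V(x)\ge n$, the bound $nB$ from \eqref{eq:crude} suffices. Otherwise, \eqref{eq:harris} gives an integer $m\le C\{1+\log n+\psi_n(x)\}$, with $C$ depending only on the source, such that $\nu=\bar M^m(x,\cdot)$ satisfies $\delta:=\|\nu-\mu\|\le1/n$. If $m\ge n$, then \eqref{eq:crude} suffices again.

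Suppose that $m<n$, and put $\Phi(\nu')=\KL{\bar p^{\,n-m}_{\nu'}}{g_{m+1}\otimes\dots\otimes g_n}$. We have
\[
\bar p^{\,n}_x(y_{1:n})\le\bar p^{\,n-m}_\nu(y_{m+1:n})\prod_{k=1}^mK(y_k)g_k(y_k),
\]
so $\KL{\bar p^{\,n}_x}{q}\le mB+\Phi(\nu)$.

Write $\nu=(1-\delta)\nu_0+\delta\nu_1$ and $\mu=(1-\delta)\nu_0+\delta\mu_1$, where $\nu_0$, $\nu_1$ and $\mu_1$ are probabilities. Convexity and \eqref{eq:crude} give $\Phi(\nu)\le(1-\delta)\Phi(\nu_0)+B$. A mixture density dominates each of its weighted components, so
\[
\Phi(\mu)\ge(1-\delta)\{\Phi(\nu_0)+\log(1-\delta)\}+\delta\{\Phi(\mu_1)+\log\delta\}
\ge(1-\delta)\Phi(\nu_0)-\log2 .
\]
Finally, $\Phi(\mu)\le(n-m)D_*$, by \eqref{eq:split} and $I_{n-m}\le(n-m)I$. Altogether,
\[
\KL{\bar p^{\,n}_x}{q}\le nD_*+(m+1)B+\log2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
Let $V$ depend on the position only, with $V(o)=1$ and $V(k,\sigma,j)=a^k\lambda^{j-n}$. If $j<n$, then $MV=\lambda V$. If $j=n$ and $k>J$, then
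\[
MV=\lambda^{1-n}a^k\{\gamma a+(1-\gamma)a^{-J}\}\le\lambda V .
\]
Only finitely many positions remain, so $MV\le\lambda V+b$ for some $b$.

A sublevel set of $V$ involves finitely many positions. For large $m$, each of them can, with positive probability, reach the origin, wait there, and step to $(1,+,1)$ exactly at time $m$. The inner state is then redrawn. Thus $M^m\ge\epsilon\,\delta_{(1,+,1)}\otimes\mu$ on the sublevel set, for some $\epsilon>0$, and the model is $\lambda$-stable.

The position chain is irreducible and positive recurrent. Its mean passage time $m_1$ from $(1,+,1)$ to $o$ is therefore finite, and it does not depend on $s$. The stationary probability of $o$ is $1/(1+sm_1)$, which tends to one as $s\to0$. The stationary law of the model is the product of the stationary law of the position and $\mu$. Under it, the position stays at $o$ at times $0,\dots,k$ with probability $(1-s)^k/(1+sm_1)$. Given this event, $Y_{1:k}$ has density $\bar p^{\,k}_\mu$. This proves the last claim.
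\end{proof}

\begin{thebibliography}{99}

\bibitem[arXiv:2612.36283(2026)]{lyap}
arXiv:2612.36283 (2026). A Lyapunov approach to uniform-in-time estimates for Feynman--Kac particle models. Preprint.

\bibitem[Barron(1985)]{barron}
Barron, A.~R. (1985). The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem. \emph{Ann. Probab.} 13, 1292--1303.

\bibitem[Caffarel et~al.(2024)]{cdm}
Caffarel, M., Del Moral, P., and de Montella, L. (2024). On the mathematical foundations of diffusion Monte Carlo. arXiv:2402.04642.

\bibitem[Del Moral(2004)]{delmoral}
Del Moral, P. (2004). \emph{Feynman--Kac Formulae}. Springer.

\bibitem[Del Moral and Guionnet(2001)]{dmg}
Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 37, 155--194.

\bibitem[Douc et~al.(2014)]{dmo}
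Douc, R., Moulines, E., and Olsson, J. (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Ann. Appl. Probab.} 24, 1767--1802.

\bibitem[Hairer and Mattingly(2011)]{hm}
Hairer, M. and Mattingly, J.~C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, 109--117. Birkh\"auser.

\bibitem[Kelly and Stuart(2016)]{ks}
Kelly, D. and Stuart, A.~M. (2016). Ergodicity and accuracy of optimal particle filters for Bayesian data assimilation. arXiv:1611.08761.

\bibitem[Le et~al.(2018)]{le}
Le, T.~A., Igl, M., Rainforth, T., Jin, T., and Wood, F. (2018). Auto-encoding sequential Monte Carlo. \emph{ICLR}.

\bibitem[Maddison et~al.(2017)]{maddison}
Maddison, C.~J., Lawson, D., Tucker, G., Heess, N., Norouzi, M., Mnih, A., Doucet, A., and Teh, Y.~W. (2017). Filtering variational objectives. \emph{NeurIPS}.

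\bibitem[Mastrototaro et~al.(2024)]{mmo}
Mastrototaro, A., M\"uller, M., and Olsson, J. (2024). Recursive learning of asymptotic variational objectives. arXiv:2411.02217.

\bibitem[Mastrototaro and Olsson(2024)]{mo}
Mastrototaro, A. and Olsson, J. (2024). Online variational sequential Monte Carlo. \emph{ICML}. arXiv:2312.12616.

\bibitem[Naesseth et~al.(2018)]{naesseth}
Naesseth, C.~A., Linderman, S.~W., Ranganath, R., and Blei, D.~M. (2018). Variational sequential Monte Carlo. \emph{AISTATS}.

\bibitem[van Handel(2009)]{vh}
van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Process. Appl.} 119, 3835--3861. arXiv:0812.0350.

\bibitem[Whiteley(2013)]{whiteley}
Whiteley, N. (2013). Stability properties of some particle filters. \emph{Ann. Appl. Probab.} 23, 2500--2537.

\end{thebibliography}

\end{document}
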